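# The Price of Dependence in Cloud Container Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A container job must run its subtasks in the order set by its dependence graph. We ask how much value a large cloud loses to this requirement. We consider preemptive subtasks, $K$ pooled resource types, and jobs whose time windows are at least $s>1$ times their critical paths. The price of dependence is the worst ratio between the optimal values of the scheduling LP without and with the ordering constraints. We prove that it is $\Theta\big(\frac{s}{s-1}\log 2K\big)$, with no dependence on the horizon or the size of the graphs. For one resource it is exactly $\frac{s+1}{s-1}$. For fixed $s$ and growing $K$, we determine the leading constant within a factor that is below $1.39$ and tends to $1$ as $s\to1$. The logarithm arises already for chains of three subtasks, and no amount of slack removes it. Under the same slack assumption, we give schedulers for finite capacity and arbitrary acyclic graphs. They lose the same factor in capacity, plus an additive logarithmic term. One is deterministic and offline and completes every job. The other is randomized and online and completes each job with probability at least $1-\epsilon$.**

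***Index Terms*—Cloud Computing; Scheduling; Precedence Constraints; Resource Augmentation; Approximation Algorithms.**

## I. INTRODUCTION

A job in a container cloud is a collection of subtasks, each with its own demand for CPU, memory and other resources. The job has an arrival time, a deadline, and a dependence graph that says which subtasks must wait for which. Capacity planning would be simple if the graph could be ignored. The provider would record each job's *footprint*, its total consumption of each resource, and check that no time interval is asked for more than it holds.

Both views of a job appear in the work of Zhou, Li and Wu [1]. Their offline scheduler handles the order exactly, for chains, through an LP with one variable per schedule. Their online scheduler judges an execution option only by its value and footprint. That simplification rests on arrivals being spread uniformly over time.

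We ask what the footprint misses when arrivals are arbitrary. *How much does it cost to respect the dependence graphs, if the cloud is large and every deadline has slack?* One might expect the cost to vanish as the slack grows. It does vanish when there is one resource type, or when all jobs share one window. We show that in general it does not.

Assume that subtasks are preemptive and that every window is at least $s>1$ times the job's critical path. Let $\Pi(K,s)$ be the largest factor by which the ordering constraints can reduce the value of the scheduling LP with $K$ resource types. Our results are as follows.

**First**, we determine this price. With absolute constants,

$$\Pi(K,s)=\Theta\Big(\frac{s}{s-1}\log 2K\Big),\qquad\text{and}\qquad \Pi(1,s)=\frac{s+1}{s-1}.$$

For fixed $s$ and $K\to\infty$,

$$\log_{2s/(s+1)}K-O_s(1)\ \le\ \Pi(K,s)\ \le\ (2+o(1))\frac{s}{s-1}\ln K .$$

The last lower bound uses chains of three subtasks. All of these jobs fit if each chain is run backwards, while running them forwards needs logarithmically more capacity.

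**Second**, we obtain a capacity planning rule for finite clouds. Suppose that no job uses more than one unit of a resource at a time when run as early as possible, and that the footprints pass the interval test at capacity $\rho$. Then capacity

$$O\Big(\frac{s}{s-1}\,\rho\log 2K+\log\frac{2Ks}{s-1}\Big)$$

suffices to complete every job, by a deterministic offline algorithm. A randomized online dispatcher has a similar guarantee for each individual job.

**Third**, we maximize value with partial execution on arbitrary acyclic graphs. We obtain an $O(\frac{s}{s-1}\log 2K)$-approximation once the capacity ratio exceeds a constant times $\log\frac{2Ks}{s-1}$. The benchmark is a small LP that sees only footprints, and against it this factor is optimal up to a constant.

The upper bounds for general $K$ share one scheduling rule. Jobs with shorter windows go first. Each job skips the slots that those jobs have filled, and takes a random delay among the remaining slots. A moment inequality shows that few slots are skipped. A potential function then controls the randomness without a union bound over time slots or subtasks.

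Sec. II reviews related work and Sec. III gives the model. Sec. IV bounds the price from above, and Sec. V develops the schedulers. Sec. VI constructs the worst-case instances, and Sec. VII concludes.

## II. RELATED WORK

Zhou *et al.* [1] give a near-optimal offline algorithm for chains. It needs no slack, but requires a capacity ratio of order $\log(KT)$, where $T$ is the horizon. Our guarantees are of a different kind: they need slack and have a larger ratio, but they cover all acyclic graphs, do not involve $T$, and hold against a benchmark that ignores the order.

For one resource, slack is a standard assumption. Jain *et al.* [2] obtain a ratio approaching $s/(s-1)$ on large clusters for jobs without dependence graphs. Sarpatwar *et al.* [3] round an LP with one area constraint per interval. They get a constant approximation for single-task jobs when $s>4$, or for any fixed $s>1$ when windows are laminar. Chen *et al.* [4] analyze earliest-deadline-first for loose jobs in online machine minimization. Bodík *et al.* [5] give a constant approximation for jobs with dependence graphs and malleable stages on a sufficiently large cluster.

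With $K$ resources, the classical area argument of Garey and Graham [6] loses a factor linear in $K$. For makespan, a linear loss is unavoidable for schedulers that ignore the graph [7] and for deterministic list scheduling with local priorities [8]. These are bounds on classes of algorithms. We study the gap between two optima.

The closest earlier results concern packet routing, where links are resources and packets are chains. With a common window, Leighton, Maggs and Rao [9] show that the congestion and dilation bounds can be met within a constant factor. Andrews and Zhang [10] study sessions with prescribed rates and individual delay requirements. They show that natural necessary conditions become sufficient after a logarithmic stretch of the delays, and that a nearly logarithmic stretch can be needed. We keep deadlines fixed, allow vector demands and arbitrary graphs, and obtain matching bounds in both $K$ and $s$. Miller *et al.* [11] prove buffer lower bounds on a path using hierarchical traffic and a moving front, which is similar in spirit to our Lemma 8.

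Several of our tools are borrowed. Random delays come from [9], [12], and derandomization by a potential from Raghavan [13]. Lemma 1 is the standard covering argument for the one-dimensional maximal function. Lemma 3 is related to the analysis of the Average Rate heuristic by Yao, Demers and Shenker [14], from which we take the split into an early and a late part. Their bound for the $m$th moment has the factor $2^{m-1}m^m$. Under a density assumption we obtain $2^{m-1}m!$, for a wider class of profiles. The factorial arises as in the John–Nirenberg inequality [15] and the energy inequalities of martingale theory [16].

## III. SYSTEM MODEL

We use the job model of [1], with arbitrary arrival times. Time is slotted, all windows lie within $T$ consecutive slots, and $[X]=\{1,\dots,X\}$. Resource type $k\in[K]$ has capacity $c_k$ in each slot.

Job $i\in[I]$ has a window $W_i=[a_i,d_i]$ of $w_i$ slots and an acyclic dependence graph $G_i$. Its subtask $n$ needs $L_{in}\ge1$ slots, not necessarily consecutive. The subtask uses $r^k_{in}\ge0$ units of type $k$ while running and has value $b_{in}\ge0$. Let $\ell_i$ be the largest total length of a path in $G_i$. Throughout, the instance has *slack* $s>1$:

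$$w_i\ge s\,\ell_i\quad\text{for all } i,\qquad\text{and we write}\quad \sigma=1-1/s .$$

An *option* of job $i$ is a set $S$ of subtasks closed under taking ancestors. Its value is $\sum_{n\in S}b_{in}$, and its type-$k$ *footprint* is $\sum_{n\in S}r^k_{in}L_{in}$. A *schedule* selects an option and gives each of its subtasks $L_{in}$ slots of $W_i$. It is *ordered* if, for each arc $(n,n')$ within the option, every slot of $n$ precedes every slot of $n'$.

Let $b_{il}$ be the value of schedule $l$, and $f^k_{il}(t)$ its type-$k$ load in slot $t$. The compact-exponential LP of [1] is

$$\text{maximize}\quad \sum_{i,l}b_{il}x_{il}\tag{1}$$

subject to:

$$\sum_{i,l}f^k_{il}(t)\,x_{il}\le c_k\ \ \forall k,t,\qquad \sum_l x_{il}\le1\ \ \forall i,\qquad x\ge0 .$$

Let $P$ be its optimum over ordered schedules, and $P^\circ$ its optimum over all schedules. These values describe a large cloud. With rational data, if all jobs and capacities are replicated a suitable number of times, the integral optimum per copy equals the LP value. The *price of dependence* is

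$$\Pi(K,s)=\sup P^\circ/P,$$

taken over instances with $K$ types, slack $s$ and $P>0$.

Our upper bounds hold against a further relaxation, the *footprint LP*:

$$\text{maximize}\quad\sum_{i,n}b_{in}z_{in}\tag{2}$$

subject to:

$$\sum_{i:W_i\subseteq J}\sum_n r^k_{in}L_{in}z_{in}\le c_k|J|\quad\text{for all } k \text{ and all intervals } J,$$

$$0\le z_{in}\le1,\qquad z_{in'}\le z_{in}\ \text{ for each arc }(n,n')\text{ of }G_i .$$

Only intervals from an arrival time to a deadline matter, so (2) has polynomial size. Let $F$ be its optimum. Given a solution of (1), let $z_{in}$ be the total weight of schedules containing $n$. This is feasible for (2), so

$$P\le P^\circ\le F .$$

**Steps and capacity ratio.** Start every subtask of job $i$ as soon as its ancestors finish, and run it without interruption. This takes $\ell_i$ *steps*. An option keeps the same timing and omits the other subtasks. Running the steps in any $\ell_i$ increasing slots of $W_i$ gives an ordered schedule.

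Let $r^k_{\max}$ be the largest type-$k$ demand of any step of any job. The *capacity ratio* is $C=\min_k c_k/r^k_{\max}$. For chains this is the ratio used in [1]. We rescale each resource so that **all capacities equal $C$ and every step uses at most one unit of each type**.

**Density and sampling.** Nonnegative numbers $(\omega_i)$, one per job, have *density* $\rho$ if

$$\sum_{i:W_i\subseteq J}\omega_i\le\rho|J|\quad\text{for every interval }J. \tag{3}$$

Applying (3) to maximal intervals shows that it holds for every finite set $J$ of slots.

Let $z$ be optimal for (2) and let $0<q\le1$. The *$q$-sample* gives job $i$ the option $\{n: qz_{in}\ge\xi_i\}$, where the $\xi_i$ are independent and uniform on $(0,1]$. Its expected total value is $qF$. For each type, its mean footprints have density $qC$.

TABLE I: Summary of Notations

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
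| $W_i$, $w_i$ | window and its length | $\ell_i$ | critical path length |
| $s$, $\sigma$ | slack, and $1-1/s$ | $C$ | capacity ratio |
| $P$, $P^\circ$ | LP value with and without order | $F$ | footprint LP value |
| $\omega_i^k$ | mean type-$k$ footprint of job $i$ | $\rho$ | density |

## IV. BOUNDING THE PRICE OF DEPENDENCE

Sec. IV-A treats one resource by duality. Sec. IV-B proves the moment inequality, and Sec. IV-C applies it to many resources.

### A. One Resource Type

*Lemma 1:* Let $B$ be a finite set of slots. Let $V$ be a finite union of intervals $W$, each with $|W\cap B|\ge\sigma|W|$. Then $|V|\le(2/\sigma-1)|B|$.

*Proof:* See Appendix A. □

*Theorem 1:* If $K=1$ and the slack is $s>1$, then $F\le\frac{s+1}{s-1}P$.

*Proof:* Put $\alpha=2/\sigma-1=\frac{s+1}{s-1}$. By LP duality, there are prices $p(t)\ge0$ with

$$P=C\sum_tp(t)+\sum_iu_i ,$$

where $u_i$ is the largest value minus cost of an ordered schedule of job $i$, including the empty one.

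Let $y_i$ be the $\ell_i$th smallest price in $W_i$. Running an option in the $\ell_i$ cheapest slots costs at most $y_i$ times its footprint. Average over the $(1/\alpha)$-sample, whose mean footprints $\omega_i$ have density $C/\alpha$. This gives

$$\sum_iu_i\ge F/\alpha-\sum_iy_i\omega_i .$$

Fix $y\ge0$ and let $B=\{t:p(t)>y\}$. If $y_i>y$, then $|W_i\cap B|>w_i-\ell_i\ge\sigma w_i$. By Lemma 1, the union of these windows has at most $\alpha|B|$ slots. Hence

$$\sum_{i:y_i>y}\omega_i\le C\,|\{t:p(t)>y\}| .$$

Integrating over $y$ gives $\sum_iy_i\omega_i\le C\sum_tp(t)$. Therefore $P\ge F/\alpha$. □

Applying Theorem 1 to the sum of all demands gives $F\le K\frac{s+1}{s-1}P$. We next replace $K$ by a logarithm.

### B. Random Delays and a Moment Inequality

Fix $0<\epsilon\le1/2$ and a density $\rho>0$. Define

$$\tau=(1-\epsilon)\sigma,\qquad \nu=\min\Big\{m\in\mathbb Z_{\ge1}:\frac{m^m}{m!}\ge\frac{5K}{\epsilon}\Big\},\qquad\lambda=\frac{2\nu\rho}{\tau}. \tag{4}$$

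Since $m^m/m!\ge e^{m-1}/\sqrt m$, we have

$$\nu\le\ln(K/\epsilon)+O(\ln\ln(3K/\epsilon)). \tag{5}$$

Let $U\subseteq W_i$ be a set of *open* slots, and let $\delta\in\{0,\dots,\lfloor\tau w_i\rfloor\}$. To *run job $i$ on $U$ with delay $\delta$* is to run each step $v$ in the $(\delta+v)$th slot of $U$, if that slot exists.

A function $g_i\ge0$ on slots is *admissible* for $\omega_i$ if it vanishes outside $W_i$ and

$$\sum_tg_i(t)\le\omega_i,\qquad g_i(t)\le\frac{\omega_i}{\tau w_i}\ \ \forall t .$$

*Lemma 2:* Fix $U\subseteq W_i$.

i) Run a random option with mean footprints $\omega_i^k$ on $U$, with an independent uniform delay. Then the mean type-$k$ load is admissible for $\omega_i^k$.

ii) If $|W_i\setminus U|\le\epsilon\sigma w_i$, then every option is completed under every delay.

*Proof:* i) Each step is run at most once, which gives the bound on the sum. A fixed slot receives different steps under different delays, and there are more than $\tau w_i$ delays. This gives the pointwise bound.

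ii) We have $|U|\ge w_i-\epsilon\sigma w_i=w_i/s+\tau w_i\ge\ell_i+\delta$. □

Admissible functions can add up to far more than $\rho$, because one slot may lie in windows of many different scales. The next lemma shows that such slots are exponentially rare.

*Lemma 3:* Let $(\omega_i)$ have density $\rho$, and let $g_i$ be admissible for $\omega_i$. For every integer $m\ge1$,

$$\sum_t\Big(\sum_ig_i(t)\Big)^m\le m!\,\Big(\frac{2\rho}{\tau}\Big)^{m-1}\sum_i\omega_i .$$

*Proof:* The case $m=1$ is immediate, so let $m\ge2$. Discard jobs with $\omega_i=0$.

By (3), any set of jobs has total weight at most $\rho$ times the size of the union of its windows. The max-flow min-cut theorem therefore gives numbers $\mu_{(i,x)}\ge0$, for $x\in W_i$, with

$$\sum_x\mu_{(i,x)}=\omega_i\ \ \forall i,\qquad\sum_i\mu_{(i,x)}\le\rho\ \ \forall x. \tag{6}$$

For a pair $e=(i,x)$, put $w_e=w_i$, $g_e=\mu_eg_i/\omega_i$, $V_e^+=[x,d_i]$ and $V_e^-=[a_i,x-1]$. Then

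$$\sum_tg_e(t)\le\mu_e,\qquad g_e(t)\le\frac{\mu_e}{\tau w_e}.$$

Also $\sum_ig_i=g^++g^-$, where $g^\pm=\sum_eg_e\mathbf 1_{V_e^\pm}$.

Expand $(g^+)^m$ and sort the pairs $e_j=(i_j,x_j)$ by $x_j$. With $J_j=V^+_{e_1}\cap\dots\cap V^+_{e_j}$, we get

$$\sum_tg^+(t)^m\le m!\sum_{\substack{e_1,\dots,e_m\\x_1\le\dots\le x_m}}\ \prod_{j<m}\frac{\mu_{e_j}}{\tau w_{e_j}}\ \sum_{t\in J_m}g_{e_m}(t).$$

In a nonzero term, each $J_j$ is a nonempty interval starting at $x_j$. Hence $x_j\in J_{j-1}$ for $j\ge2$.

Sum over $e_m$ first. By (6),

$$\sum_{e_m:\,x_m\in J_{m-1}}\ \sum_tg_{e_m}(t)\le\rho|J_{m-1}| .$$

Next sum over $e_j$ for $j=m-1,\dots,2$. Since $|J_j|\le w_{e_j}$,

$$\sum_{e_j:\,x_j\in J_{j-1}}\frac{\mu_{e_j}}{\tau w_{e_j}}|J_j|\le\frac\rho\tau|J_{j-1}| .$$

Only the sum over $e_1$ remains, and we obtain

$$\sum_tg^+(t)^m\le m!\Big(\frac\rho\tau\Big)^{m-1}\sum_e\mu_e\frac{|V_e^+|}{w_e}.$$

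Reversing time gives the same bound for $g^-$, with $V_e^-$ in place of $V_e^+$. Here the right endpoint $x-1$ takes the role of $x$, and the pairs with a given right endpoint again weigh at most $\rho$.

To finish, use $(g^++g^-)^m\le2^{m-1}\big((g^+)^m+(g^-)^m\big)$ and $|V_e^+|+|V_e^-|=w_e$. □

*Lemma 4:* For each $k$, let $(\omega_j^k)_j$ have density $\rho$, and let $g_j^k$ be admissible for $\omega^k_j$. Let $W$ be an interval of $w$ slots, and $\mathcal A$ a set of jobs with $w_j\le2w$. Then at most $\epsilon\sigma w/2$ slots $t\in W$ satisfy $\sum_{j\in\mathcal A}g_j^k(t)>\lambda$ for some $k$.

*Proof:* Discard jobs whose windows miss $W$. The other windows lie in an interval of at most $5w$ slots, so $\sum_j\omega_j^k\le5\rho w$. By Lemma 3 with $m=\nu$, the number of slots in question is at most

$$K\cdot\frac{\nu!\,(2\rho/\tau)^{\nu-1}\,5\rho w}{\lambda^\nu}=\frac{5K\tau w}{2}\cdot\frac{\nu!}{\nu^\nu}\le\frac{\epsilon\sigma w}{2}. \qquad\square$$

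### C. Many Resource Types

*Theorem 2:* Every instance with slack $s>1$ satisfies $F\le\frac{2\nu+1}{\tau}P$. In particular, with an absolute implied constant,

$$F\le\frac{s}{s-1}\big(2\ln K+O(\ln\ln(K+2))\big)P .$$

*Proof:* Take the $q$-sample with $q=\tau/(2\nu+1)$, and put $\rho=qC$. Process the jobs by nondecreasing window length. Let $U_i$ consist of the slots of $W_i$ where the *mean* load of the earlier jobs is at most $\lambda$ in every type. This set is deterministic. Run job $i$ on $U_i$ with a uniform delay.

By Lemma 2(i) and Lemma 4, $|W_i\setminus U_i|\le\epsilon\sigma w_i/2$. By Lemma 2(ii), every sampled option is completed.

Job $i$ adds mean load only in $U_i$, and adds at most $\omega_i^k/(\tau w_i)\le\rho/\tau$ in each such slot. The mean load therefore never exceeds $\lambda+\rho/\tau=C$. The probabilities of the resulting ordered schedules form a solution of (1) with value $qF$.

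For the second claim, take $\epsilon=1/(2+\ln K)$ and use (5). □

## V. SCHEDULING FRAMEWORKS FOR FINITE CAPACITY

Theorem 2 controls mean loads. We now respect the capacity in every outcome. Keep the parameters (4), and put

$$\Lambda=\ln\frac{34K}{\epsilon^2\sigma}.$$

Both schedulers require that, for some $\theta>0$,

$$\theta(C-1)\ge(e^\theta-1)\lambda+\Lambda. \tag{7}$$

A sufficient condition is

$$C\ge1+\big(\sqrt\lambda+\sqrt\Lambda\big)^2. \tag{8}$$

To see this, take $\theta=\sqrt\Lambda/(\sqrt\lambda+\sqrt\Lambda)$ and use $e^\theta-1\le\theta/(1-\theta)$.

### A. A Potential Function

Suppose that the jobs have independent options, possibly deterministic, whose mean footprints have density $\rho$ in every type. Number the jobs so that $w_j\le2w_i$ whenever $j<i$, and place them in this order.

Let $Z_i^k(t)$ be the *actual* load of the first $i$ jobs. Job $i$ runs, with some delay, on

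$$U_i=\{t\in W_i: Z_{i-1}^k(t)\le C-1\ \text{for all }k\}. \tag{9}$$

A step uses at most one unit of each type, so the capacity is never exceeded.

Given the placement of the earlier jobs, let $g_i^k(t)$ be the mean load that job $i$ would create on $U_i$ with its random option and a uniform delay. Define

$$Y_i^k(t)=\exp\Big(\theta Z_i^k(t)-(e^\theta-1)\sum_{j\le i}g_j^k(t)\Big),\qquad\Phi_i(J)=\sum_k\sum_{t\in J}Y_i^k(t).$$

Thus $\Phi_0(J)=K|J|$, and placing job $i$ changes $Y$ only inside $W_i$.

*Lemma 5:* Assume (7), and fix any placement of the first $i-1$ jobs by this rule.

i) If job $i$ takes a uniform delay, then $E[Y_i^k(t)]\le Y_{i-1}^k(t)$ for all $k,t$.

ii) If $\Phi_{i-1}(W_i)\le17Kw_i/\epsilon$, then job $i$ completes every option under every delay.

*Proof:* i) The load $X$ added to a given type and slot lies in $[0,1]$. By convexity,

$$E[e^{\theta X}]\le1+(e^\theta-1)E[X]\le\exp\big((e^\theta-1)g_i^k(t)\big).$$

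ii) Let $t\in W_i\setminus U_i$, and choose $k$ with $Z^k_{i-1}(t)>C-1$. By (7), either $\sum_{j<i}g_j^k(t)>\lambda$ or $Y_{i-1}^k(t)>e^\Lambda$.

By Lemma 2(i), the functions $g_j^k$ are admissible in every outcome. Lemma 4 therefore bounds the number of slots of the first kind by $\epsilon\sigma w_i/2$. The number of the second kind is at most $e^{-\Lambda}\Phi_{i-1}(W_i)\le\epsilon\sigma w_i/2$. Now apply Lemma 2(ii). □

### B. An Online Algorithm

Whether $t\in U_i$ can be decided in slot $t$ itself. Algorithm 1 uses this fact. It needs no information about future jobs and does not need $\rho$.

---
**Algorithm 1** An Online Dispatcher $A_{online}$

**Input:** $C$, $\tau$, and each job with its option upon arrival

1: When job $i$ arrives, draw $\delta_i$ uniformly from $\{0,\dots,\lfloor\tau w_i\rfloor\}$ and set $v_i=-\delta_i$;
2: **for** each slot $t$ **do**
3: &emsp;**for** each job $i$ with $t\in W_i$, by increasing $w_i$, ties by arrival order **do**
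4: &emsp;&emsp;**if** the load placed so far in slot $t$ is at most $C-1$ in every type **then**
5: &emsp;&emsp;&emsp;Set $v_i=v_i+1$; if $1\le v_i\le\ell_i$, run step $v_i$ of job $i$;
6: &emsp;&emsp;**end if**
7: &emsp;**end for**
8: **end for**

---

*Theorem 3:* Fix in advance any job sequence with slack $s>1$. Let the options be independent, with mean footprints of density $\rho$ in every type, and assume (7). Then $A_{online}$ never exceeds the capacity. Each job, conditioned on its own option, completes that option with probability at least $1-\epsilon$.

*Proof:* Number the jobs in the order of line 3. The algorithm runs job $i$ on the set (9) with delay $\delta_i$.

By Lemma 5(i), $E[\Phi_{i-1}(W_i)]\le Kw_i$. By Markov's inequality, the hypothesis of Lemma 5(ii) fails with probability at most $\epsilon/17$. This event depends only on the choices of the first $i-1$ jobs, so it is independent of the option of job $i$. □

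### C. A Deterministic Offline Algorithm

To complete *every* job, we need the potential to be small in every window. We choose an order in which it cannot travel far.

Job $i$ has *class* $j\ge0$ if $2^{j-1}<w_i\le2^j$. Its *cell* is $[m2^j,(m+2)2^j)$, where $m=\lfloor a_i/2^j\rfloor$. The cell contains $W_i$. A *round* consists of the jobs with a given class and a given parity of $m$. Within a round, any two cells are equal or disjoint.

---
**Algorithm 2** A Deterministic Scheduler $A_{offline}$

**Input:** $C$, $\tau$, $\theta$, and all jobs, each with a fixed option

1: Order the jobs round by round, with classes nondecreasing;
2: **for** each job $i$ **do**
3: &emsp;Compute $U_i$ by (9), and the functions $g_i^k$;
4: &emsp;Find a delay that minimizes $\Phi_i(W_i)$ to within a factor $1+\frac1{100I}$;
5: &emsp;Run job $i$ on $U_i$ with that delay;
6: **end for**

---

*Lemma 6:* In Algorithm 2, $\Phi_{i-1}(W_i)\le34Kw_i$ for every job $i$.

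*Proof:* See Appendix B. □

*Theorem 4:* Let the slack be $s>1$. Fix options whose footprints have density $\rho$ in every type, and assume (7). Then $A_{offline}$ completes all of them within capacity $C$. In particular, there is a capacity

$$C=O\big(\sigma^{-1}\rho\log2K+\log(2K/\sigma)\big)$$

at which such a schedule can be computed in time polynomial in the input size and $T$.

*Proof:* Earlier jobs have windows of at most $2w_i$ slots, so Sec. V-A applies. Since $\epsilon\le1/2$, Lemma 6 gives the hypothesis of Lemma 5(ii) for every job.

For the last claim, use (8) and its value $\theta<1$, with $\epsilon=1/2$. Each job tries at most $T$ delays, and line 4 needs only inverse-polynomial relative precision. □

With $\epsilon=1/(2+\ln K)$, the capacity in (8) is $(2+o(1))\sigma^{-1}\rho\ln K$ as $K,\rho\to\infty$.

### D. Maximizing Value with Partial Execution

*Theorem 5:* Let the slack be $s>1$ and let $C>1$. For every $\theta>\Lambda/(C-1)$, running $A_{online}$ on a suitable $q$-sample always respects the capacities and earns expected value at least

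$$\frac{(1-\epsilon)^2\sigma}{2\nu}\cdot\frac{\theta(C-1)-\Lambda}{C(e^\theta-1)}\cdot F .$$

This gives the following approximation ratios against $F$, in time polynomial in the input size and $T$:

i) $O(\sigma^{-1}\log2K)$, if $C\ge1+2\ln(136K/\sigma)$;

ii) $(2+o(1))\sigma^{-1}\ln K$, if $K\to\infty$ and $C/\ln(K/\sigma)\to\infty$.

*Proof:* Solve (2) offline, and take

$$q=\frac{\tau}{2\nu}\cdot\frac{\theta(C-1)-\Lambda}{C(e^\theta-1)}\in(0,1).$$

With $\rho=qC$, condition (7) holds with equality. By Theorem 3, the expected value is at least $(1-\epsilon)qF$.

For i), take $\epsilon=1/2$ and $\theta=1$. Then $C\ge1+2\Lambda$, so $(C-1-\Lambda)/C\ge1/4$. For ii), take $\epsilon=1/(2+\ln K)$ and $\theta=\sqrt{\Lambda/C}$. Then the second fraction in $q$ tends to $1$. In both cases (5) completes the proof. □

## VI. WORST-CASE INSTANCES

In this section all capacities are $1$. Each job is a chain whose last subtask has value $1$ and whose other subtasks have value $0$. An *idle* subtask has zero demand. Giving idle subtasks a small positive demand changes the bounds by an arbitrarily small amount.

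In each instance, all jobs fit integrally if the order is ignored. Every complete ordered schedule, however, must use a small designated set of resource-slot pairs. The bounds therefore apply to capacity as well as to value. They persist when jobs and capacities are replicated.

### A. One Resource Type

*Lemma 7:* $\Pi(1,s)\ge\frac{s+1}{s-1}$, even for chains of two subtasks with windows of equal length.

*Proof:* Take a large integer $H$ and let $\ell=\lfloor(H-1)/(s-1)\rfloor$. Each job has a busy subtask of unit length and unit demand, and an idle subtask of length $\ell-1$. There are two kinds of jobs.

- $H+\ell-1$ jobs have window $[1,H+\ell-1]$, and their busy subtask comes first.
- $\ell-1$ jobs have window $[2-\ell,H]$, and their busy subtask comes last.

Each window has $H+\ell-1\ge s\ell$ slots. Without the order, the busy subtasks fill $[2-\ell,H+\ell-1]$ exactly, so $P^\circ=H+2\ell-2$.

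A complete ordered schedule runs its busy subtask in $[1,H]$, so $P\le H$. The resulting bound tends to $1+2/(s-1)$ as $H\to\infty$. □

### B. A Bound for All $K$ and $s$

*Lemma 8:* $\Pi(K,s)\ge\lfloor\log_2K\rfloor/(2\sigma)$, even if each subtask uses at most one resource type.

*Proof:* Let $h=\lfloor\log_2K\rfloor\ge1$. Take a large integer $H'$ and put $H=\lceil\sigma H'\rceil+1<H'$. For $k\in[2^h]$, *block* $k$ consists of the slots $(k-1)H+1,\dots,kH$.

For a dyadic interval $D\subseteq[2^h]$, let $W(D)$ be the interval of $H'|D|$ slots that starts with the first block of $D$. If $D'$ is a half of $D$, then $W(D')\subseteq W(D)$.

For each $D$ with $|D|\ge2$, create $H'|D|/2$ jobs with window $W(D)$. Such a job visits the types $k\in D$ in increasing order, using one unit of each for one slot. It ends with an idle subtask of length $(H'-H)|D|$. Its critical path is $(H'-H+1)|D|\le H'|D|/s$, so the slack is $s$. There are $h2^hH'/2$ jobs in total.

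*Without the order.* For $k\in D$, let $D'$ be the half of $D$ that contains $k$. The set $W(D)\setminus W(D')$ has $H'|D|/2$ slots. Put the type-$k$ subtasks of the jobs of $D$ there, one per slot. For fixed $k$, these sets are disjoint as $D$ varies. Hence $P^\circ=h2^hH'/2$.

*With the order.* The final idle subtask forces a completed job to make all its visits within the blocks of $D$. Let $\pi(k)$ be the block in which it visits type $k$. The map $\pi:D\to D$ is nondecreasing, so it has a fixed point. Thus the job uses type $k$ during block $k$ for some $k$.

The total capacity of these resource-slot pairs is $2^hH$. Therefore $P^\circ/P\ge hH'/(2H)$, which tends to $h/(2\sigma)$. □

### C. Reversing a Chain of Three Subtasks

*Lemma 9:* Let $\beta=2s/(s+1)$. Then $\Pi(K,s)\ge\log_\beta K-O_s(1)$, even for chains of three subtasks that all fit when run backwards.

*Proof:* Put $v_0=\lceil2(s+1)\rceil$ and $v_j=\lceil\beta(v_{j-1}+1)\rceil$. Since $2-\beta=2/(s+1)$,

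$$v_{j-1}<v_j\le\beta v_{j-1}+3\le2v_{j-1}-1 .$$

In particular $v_j=O_s(\beta^j)$. We may assume $K>2v_1$. Let $h$ be the largest index with $2v_h<K$, so that $h\ge\log_\beta K-O_s(1)$.

Number the resource types modulo $K$. For each $a\in[T_0]$ and $j\in[h]$, create a job with window $[a,a+v_j]$ and the following chain:

1. a unit-length subtask that uses one unit of each type in $A=[a,\ a+v_j-v_{j-1}-1]$;
2. an idle subtask of length $2v_{j-1}-v_j\ge1$;
3. a unit-length subtask that uses one unit of each type in $B=[a+v_{j-1}+1,\ a+v_j]$.

The critical path is $\ell=2v_{j-1}-v_j+2$. The inequality $v_j\ge\beta(v_{j-1}+1)$ is equivalent to $v_j\ge s\ell$, so the slack is $s$.

*Backwards.* Run the third subtask in slot $a$, then the idle one, and the first subtask in slot $a+v_j$. In slot $t$, the jobs of level $j$ use only the types $t\pm x$ with $v_{j-1}<x\le v_j$, each at most once. Over all levels these types are distinct modulo $K$, because $2v_h<K$. Hence all jobs fit, and $P^\circ=hT_0$.

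*Forwards.* Viewed as sets of slots, $A$ is a prefix and $B$ is a suffix of the window. Only $\ell-1$ slots lie between them. A completed job therefore runs its first subtask in a slot of $A$ or its third subtask in a slot of $B$.

In either case it uses type $t\bmod K$ in some slot $t$. The total capacity of these pairs is $T_0+v_h$. Thus $P^\circ/P\ge hT_0/(T_0+v_h)$, which tends to $h$ as $T_0\to\infty$. □

*Theorem 6:* For all $K\ge1$ and $s>1$, we have $\Pi(K,s)=\Theta\big(\frac{s}{s-1}\log2K\big)$ with absolute constants, and $\Pi(1,s)=\frac{s+1}{s-1}$. For fixed $s$ and $K\to\infty$,

$$\frac{1}{\ln\frac{2s}{s+1}}-o(1)\ \le\ \frac{\Pi(K,s)}{\ln K}\ \le\ \frac{2s}{s-1}+o(1).$$

The same statements hold for the supremum of $F/P$.

*Proof:* Since $P^\circ\le F$, the upper bounds follow from Theorems 1 and 2. The lower bounds follow from Lemmas 7–9. □

The ratio of the two leading constants is $-\frac2\sigma\ln(1-\frac\sigma2)$. It tends to $1$ as $s\to1$, is about $1.15$ at $s=2$, and is always below $2\ln2<1.39$.

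### D. Discussions

**Time scales.** The logarithm requires many window lengths as well as many resources. If all window lengths lie within a factor $R$ of each other, the price is $\Theta(\sigma^{-1}\log(2\min\{K,R\}))$.

For the upper bound, take $\epsilon=1/2$ and run every job on its whole window with a uniform delay. The windows that contain a slot $t$ and have length in $[v,2v)$ lie in an interval of at most $4v$ slots. By Lemma 2(i), they contribute mean load at most $4\rho/\tau$ at $t$. Summing over these ranges of lengths gives $F/P\le8(1+\log_2R)/\sigma$, which we combine with Theorem 2. The lower bound follows from Lemmas 7 and 8, since $h$ levels in Lemma 8 give $R=2^{h-1}$.

**Packet routing with time windows.** In Lemma 8, set $H'=H$ and delete the idle subtasks. The jobs become packets on a directed path with $2^h$ links. Each window is $H$ times as long as the packet's route, for an arbitrary $H$. Each link, taken alone, can forward all its packets within their windows at one packet per slot.

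Yet delivering all packets forces some link to carry at least $h/2$ packets in one slot. This remains true if a packet may cross any number of links per slot, because the proof only needs $\pi$ to be nondecreasing. The direct time-window analogue of the congestion-plus-dilation theorem [9] therefore fails by a logarithmic factor, even on a path.

## VII. CONCLUSION

For preemptive container jobs with slack $s>1$, respecting the dependence graphs costs a large cloud a factor $\Theta(\frac{s}{s-1}\log2K)$ in the worst case. With one resource the factor is exactly $\frac{s+1}{s-1}$. Footprints therefore suffice for capacity planning up to this factor and an additive logarithmic term, for any horizon and any graph size.

Two questions remain open. One is the exact leading constant for fixed $s$ and large $K$. The other is whether an online scheduler can complete every job with the capacity of Theorem 4.

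## APPENDIX

### A. Proof of Lemma 1

Choose a minimal subfamily of the intervals that covers $V$. Among three intervals with a common slot, one lies in the union of the other two. Hence each slot belongs to at most two chosen intervals.

Each chosen interval satisfies $|W\setminus B|\le(1/\sigma-1)|W\cap B|$. Summing gives $|V\setminus B|\le2(1/\sigma-1)|B|$. Adding $|V\cap B|\le|B|$ proves the claim. □

### B. Proof of Lemma 6

Put $\gamma=1+\frac1{100I}$. By Lemma 5(i), each job has a delay that does not increase the potential of its window. Placing a job therefore multiplies the potential of any set containing its window by at most $\gamma$. It does not change the potential of a set disjoint from its window.

Consider a round of class $j$, or an initial part of it, in which $m$ jobs are placed. Let $J$ be an interval, and let $J'$ be the union of $J$ with the cells of this round that meet $J$. Then $J'$ is an interval that extends $J$ by at most $2^{j+1}$ slots on each side.

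Distinct cells of the round are disjoint, so each window in the round is either contained in $J'$ or disjoint from it. The potential of $J$ after these placements is thus at most $\gamma^m$ times the potential of $J'$ before them.

Now let job $i$ have class $j$. Start from $J=W_i$ and apply this observation backwards through all placements before job $i$. There are at most two rounds per class, so the total extension on each side is at most

$$2\sum_{j'=0}^{j}2^{j'+1}<2^{j+3}<16w_i .$$

Initially each slot has potential $K$. Hence

$$\Phi_{i-1}(W_i)\le\gamma^I\cdot33Kw_i\le e^{1/100}\cdot33Kw_i\le34Kw_i. \qquad\square$$
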